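# On the Use of Random Polytopes in the Reduction of Reliability-Based Design to Semi-Infinite Min-Max Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Reliability-based design problems are often replaced by semi-infinite problems posed over a ball in the space of standard normal variables. The error of this replacement is unbounded as the number of random variables grows. We show that a random polytope controls the error in every dimension. For $\varepsilon\in(0,1]$ and a target reliability index $b\ge C\varepsilon^{-5/4}$, our polytope is the linear image of a set with at most $e^{C/\sqrt\varepsilon}b^2$ linear inequalities, and it does not depend on the limit-state function. Except with probability $\exp(-\varepsilon^2b^2/128)$, it leaves any given set of index at most $b$, and it stays inside any given convex set of index at least $(1+\varepsilon)b$. Under Lipschitz and density assumptions, this reduces design problems with convex safe sets to semi-infinite problems, with relative error $O(\varepsilon)$ in the index. The reduction succeeds with high probability when $\varepsilon b^2$ is large compared with the logarithm of the problem size. A penalty variable extends it to smooth limit-state functions without convexity. In high dimensions the order $b^2$ is optimal, and no fixed accuracy is attained by a deterministic set or, for $b\ge10$, by a random ellipsoid.

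## 1 Introduction

We study the design problems

$$\mathbf R\qquad\qquad \min_{x\in X}\ \{c^0(x)+c^1(x)p(x)\} \tag{1.1a}$$

and

$$\mathbf R_b\qquad\qquad \min_{x\in X}\ \{c^0(x)\mid \beta(x)\ge b\}, \tag{1.1b}$$

where $X\subset\mathbb R^n$, $c^0$ is an initial cost, and $c^1\ge0$ is a cost of failure. Let $\gamma$ be the standard normal measure on $\mathbb R^m$, and let $\Phi$ be the univariate standard normal distribution function. The *reliability index* of a Borel set $K\subset\mathbb R^m$ is

$$\beta(K)\triangleq\Phi^{-1}(\gamma(K)). \tag{1.2a}$$

A limit-state function $h:X\times\mathbb R^m\to\mathbb R$ determines the safe set, the index and the failure probability of a design:

$$K(x)\triangleq\{y\mid h(x,y)>0\},\qquad \beta(x)\triangleq\beta(K(x)),\qquad p(x)\triangleq\Phi(-\beta(x)). \tag{1.2b}$$

Problem $\mathbf R$ is the motivating application of Polak and Royset [20]. Following [21], they replace $p(x)$ by the maximum of

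$$\Phi\big(r\,h(x,0)/[h(x,y)-h(x,0)]\big) \tag{1.3}$$

over an $x$-dependent part of the ball $\|y\|\le r$. They then treat the resulting generalized semi-infinite min-max problem by augmented Lagrangians. The second step is exact under their assumptions, but the first comes without an error bound. No dimension-free bound exists, even for convex safe sets. If $h(x,y)=x-\|y\|^2$ and $x=m/2$, then the maximum of (1.3) is $\Phi(-m/(2r))$. This tends to 0 as $m\to\infty$, while $p(x)$ tends to 1.

This raises the question we answer. Is there a convex set $U$ with a short description such that the semi-infinite constraint $U\subset K(x)$ is nearly equivalent to $\beta(x)\ge b$, whatever the number of random variables and whatever the convex safe set?

The first-order approximation goes back to [12]. Its asymptotic justification [6] concerns a fixed dimension and an index tending to infinity. Optimization methods based on such asymptotics can be found in [23]. Difficulties in high dimensions are described in [15], and [8] points out that optimization tends to create several competing design points.

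In robust optimization, the ball of radius $b$ is known to guarantee the index $b$ when the *failure* set is convex; see [1, 3, 4] for results of this kind. For convex *safe* sets, the usual guarantee takes a set of large probability, such as the ball of radius $\sqrt m+b$. When $h$ is affine in $y$, this choice demands the index $\sqrt m+b$ instead of $b$.

The scenario approach [9] is free of the dimension $m$, but it uses at least on the order of $e^{b^2/2}$ samples. Amplifying the samples [19] or scaling the constraints [10] lowers this number. Theorem 4.2 below shows that, in high dimensions, no set of subexponentially many points controls the index from both sides. Hashing reduces approximate counting to optimization [22, 26], but it introduces parity constraints and does not yield a convex set.

We show that the answer is yes. The set $U$ is a Minkowski sum of small polytopes spanned by normal samples. For fixed $\varepsilon$ it is built from $O(b^2)$ samples, and it distinguishes the index $b$ from the index $(1+\varepsilon)b$ in every dimension (Theorem 2.5). We also show that randomness cannot be avoided, that the order $b^2$ cannot be lowered, and that ellipsoids fail even when they are random (Theorems 4.2 and 4.4). To our knowledge these results are new.

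Several ingredients are borrowed. Lemma 2.2 is a case of an inequality of Neeman [18], which extends those of Borell [5] and of Isaksson and Mossel [13]. Our point sets are the codebooks of sparse regression codes [14, 24] and of trellis codes [25]. The rate in Lemma 2.4 is suggested by the Brunet–Derrida correction for branching random walks with selection [2, 7].

Section 2 constructs the polytopes. Section 3 derives the semi-infinite problems and their error bounds, and Section 4 contains the lower bounds. Two examples and concluding remarks follow.

## 2 Random Polyhedral Uncertainty Sets

Throughout, $g$ is a standard normal vector of the appropriate dimension. For a bounded set $S$ we put $w(S)\triangleq\mathbb E\sup_{\theta\in S}\langle g,\theta\rangle$. We use the Gaussian concentration inequality [17]: a 1-Lipschitz function of $g$ has variance at most 1, and it exceeds its mean by $t$ or more with probability at most $e^{-t^2/2}$.

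**Definition 2.1.** A *pattern of size $N$* is a nonempty finite set $T\subset\mathbb R^N$ of unit vectors whose convex hull is the intersection of the nonnegative orthant with an affine subspace. Let $\Gamma$ be an $m\times N$ matrix with independent standard normal entries. We define

$$U(T)\triangleq\Gamma\,\mathrm{conv}\,T,\qquad v(T)\triangleq\sqrt{2\log|T|}. \tag{2.1}$$

□

Every point of $\Gamma T$ has distribution $\gamma$, but these points are strongly dependent. The next lemma says that, among sets of a given measure, half-spaces are the most likely to contain all of them. We include a proof, which puts the semigroup argument of [18] in stochastic form.

**Lemma 2.2.** ([18]) *For every pattern $T$ and every Borel set $K\subset\mathbb R^m$,*

$$\mathbb P(\Gamma T\subset K)\le\mathbb P\Big(\max_{\theta\in T}\langle g,\theta\rangle\le\beta(K)\Big). \tag{2.2a}$$

**Proof.** Write $T=\{\theta_1,\dots,\theta_M\}$ and $A_{ij}=\langle\theta_i,\theta_j\rangle$. Then $A_{ii}=1$ and $A_{ij}\ge0$, and the vectors $\Gamma\theta_i$ are jointly normal with covariances $A_{ij}I$. Only these facts will be used.

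Suppose first that $A$ is nonsingular. Let $\varphi_A$ and $\Psi$ be the density and the distribution function of $N(0,A)$. Then $\partial_i\partial_j\Psi\ge0$ for $i\ne j$. We also have $\sum_jA_{ij}\partial_j\varphi_A(z)=-z^i\varphi_A(z)$. Integrating this identity over all coordinates except the $i$th gives

$$\sum_jA_{ij}\,\partial_i\partial_j\Psi(z)=-z^i\,\partial_i\Psi(z). \tag{2.2b}$$

Let $B^1,\dots,B^M$ be Brownian motions in $\mathbb R^m$ with covariances $A_{ij}tI$ and joint filtration $\mathcal F_t$. Fix $\eta\in(0,1/2)$ and put

$$u\triangleq\eta+(1-2\eta)\mathbf 1_K,\qquad z^i_t\triangleq\Phi^{-1}\big(\mathbb E[u(B_1^i)\mid\mathcal F_t]\big).$$

For $t<1$, $z_t^i$ is a smooth function of $(t,B_t^i)$, and $\Phi(z^i_t)$ is a martingale. Hence

$$dz^i_t=\langle\xi_i,dB^i_t\rangle+\tfrac12z^i_t\|\xi_i\|^2dt$$

for some adapted processes $\xi_i$. By Itô's formula and (2.2b), the drift of $\Psi(z_t)$ is

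$$\frac12\sum_{i,j}A_{ij}\,\partial_i\partial_j\Psi\,\big(\langle\xi_i,\xi_j\rangle-\|\xi_i\|^2\big)=-\frac14\sum_{i\ne j}A_{ij}\,\partial_i\partial_j\Psi\,\|\xi_i-\xi_j\|^2\le0. \tag{2.2c}$$

Since $\Psi$ is bounded and $z_t\to z_1$ almost surely as $t\uparrow1$, we obtain $\mathbb E\Psi(z_1)\le\Psi(z_0)$. If all the $B_1^i$ lie in $K$, then $\Psi(z_1)\ge1-M\eta$. As $\eta\to0$, every component of $z_0$ tends to $\beta(K)$. This proves (2.2a) for nonsingular $A$.

In general, replace $\Gamma\theta_i$ by $\sqrt{1-s}\,\Gamma\theta_i+\sqrt s\,g_i$, with independent standard normal vectors $g_i$. This replaces $A$ by the nonsingular matrix $(1-s)A+sI$. As $s\to0$, the indicator of $K$ at each perturbed vector converges in $L^1$ to its value at $\Gamma\theta_i$. This follows by approximating $\mathbf 1_K$ in $L^1(\gamma)$ by bounded continuous functions. The right-hand side of (2.2a) converges for the same reason. □

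**Theorem 2.3.** *Let $T$ be a pattern and let $K\subset\mathbb R^m$ be a Borel set. Then*

$$\mathbb P(\Gamma T\subset K)\le e^{-(w(T)-\beta(K))^2/2}\quad\text{if }\beta(K)\le w(T), \tag{2.3a}$$

$$\mathbb P(\Gamma T\not\subset K)\le e^{-(\beta(K)^2-v(T)^2)/2}\quad\text{if }\beta(K)\ge v(T). \tag{2.3b}$$

*If $K$ is convex, then $\Gamma T$ can be replaced by $U(T)$ in both statements.*

**Proof.** The maximum in (2.2a) is a 1-Lipschitz function of $g$ with mean $w(T)$, so (2.3a) follows from Lemma 2.2. The probability in (2.3b) is at most $|T|\,\Phi(-\beta(K))\le|T|e^{-\beta(K)^2/2}$. Finally, a convex set contains $\Gamma T$ if and only if it contains the convex hull of $\Gamma T$. □

It remains to find small patterns for which $w$ and $v$ are large and nearly equal. Products make them large. If $T$ is a pattern of size $N$, then

$$T_k\triangleq k^{-1/2}(T\times\cdots\times T)\qquad(k\text{ factors}) \tag{2.4a}$$

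is a pattern of size $kN$, and

$$w(T_k)=\sqrt k\,w(T),\qquad v(T_k)=\sqrt k\,v(T). \tag{2.4b}$$

To make them nearly equal we use the paths in a network.

**Lemma 2.4.** *For every sufficiently large integer $a$, there is a pattern $T$ of size at most $e^{14a}$ such that*

$$w(T)\ge1,\qquad v(T)^2\le2a^3,\qquad v(T)\le(1+13a^{-2})\,w(T). \tag{2.5a}$$

**Proof.** Put $\ell=a^3$, $\nu=4a$ and $\lambda=\sqrt{2\log2}$. Consider a network with layers $1,\dots,\ell+1$, each a copy of $\{0,1\}^\nu$. For each $j\le\ell$ and each binary word of length $\nu+1$, one arc leads from its first $\nu$ letters in layer $j$ to its last $\nu$ letters in layer $j+1$. The paths from the first layer to the last correspond to the words $\sigma\in\{0,1\}^{\ell+\nu}$. The $j$th arc of such a path is determined by the letters $j,\dots,j+\nu$.

Take $\lceil e^{10a}\rceil$ disjoint copies of this network. Let $T$ consist of the arc incidence vectors of all these paths, divided by $\sqrt\ell$. By flow decomposition, $\mathrm{conv}\,T$ is the set of nonnegative flows of value $\ell^{-1/2}$ from the first layers to the last. Hence $T$ is a pattern. For large $a$, its size is $\lceil e^{10a}\rceil\,\ell\,2^{\nu+1}\le e^{14a}$, and

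$$v(T)^2=2\log\big(\lceil e^{10a}\rceil2^{\ell+\nu}\big)\le\lambda^2\ell+27a. \tag{2.5b}$$

To estimate $w(T)$, give the arcs independent standard normal weights, and work first in one copy. Let $S_j(\sigma)$ be the weight of the first $j$ arcs of $\sigma$. Define

$$E_\sigma\triangleq\{|S_j(\sigma)-\lambda j|\le a,\ j=0,\dots,\ell\},\qquad Z\triangleq\sum_\sigma\mathbf 1_{E_\sigma}.$$

A Brownian motion $B$ stays in $[-a,a]$ up to time $\ell$ with probability at least $e^{-\pi^2\ell/(8a^2)}$. This follows by stopping the martingale $e^{\pi^2t/(8a^2)}\cos(\pi B_t/(2a))$. Shifting the mean of each weight on $\sigma$ to $\lambda$ therefore gives

$$\mathbb P(E_\sigma)\ge e^{-\lambda^2\ell/2-\lambda a}e^{-\pi^2a/8}\ge2^{-\ell}e^{-3a},\qquad \mathbb EZ\ge2^\nu e^{-3a}. \tag{2.5c}$$

Next, suppose that $\sigma$ and $\tau$ share $s$ arcs, and that these form $r$ maximal runs of consecutive arcs. On $E_\sigma\cap E_\tau$, the total weight of the $2\ell-s$ distinct arcs is at least

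$$2(\lambda\ell-a)-(\lambda s+2ra)=\lambda(2\ell-s)-(2r+2)a.$$

The exponential Markov inequality with parameter $\lambda$ yields

$$\mathbb P(E_\sigma\cap E_\tau)\le2^{s-2\ell}e^{(2r+2)\lambda a}. \tag{2.5d}$$

A run of $t$ shared arcs forces agreement on an interval of $t+\nu$ letters. Different runs give disjoint intervals, since otherwise all arcs between the two runs would be shared. Hence, given $\sigma$ and the positions of the runs, there are at most $2^{\ell+\nu-s-r\nu}$ choices of $\tau$. The positions can be chosen in at most $\ell^{2r}$ ways. Since $4\log2>2\lambda$, for large $a$ we have

$$\mathbb EZ^2\le4^\nu e^{2\lambda a}\sum_{r\ge0}\big(\ell^2\,2^{-\nu}e^{2\lambda a}\big)^r\le2\cdot4^\nu e^{2\lambda a}. \tag{2.5e}$$

It follows that $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge e^{-9a}$.

The copies are independent. Thus some path has weight at least $\lambda\ell-a$, except on an event of probability at most $\rho\triangleq\exp(-e^a)$. On that event we bound the largest weight from below by the weight of one fixed path, and we apply the Cauchy–Schwarz inequality. For large $a$ this gives

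$$\sqrt\ell\,w(T)\ge(\lambda\ell-a)(1-\rho)-\sqrt{\ell\rho}\ge\lambda\ell-2a. \tag{2.5f}$$

By (2.5b) and (2.5f),

$$v(T)\le\lambda\sqrt\ell\,(1+10a^{-2}),\qquad w(T)\ge\lambda\sqrt\ell\,(1-2a^{-2}).$$

These inequalities imply (2.5a) for large $a$. □

We can now state the main result.

**Theorem 2.5.** *There is an absolute constant $C\ge18$ with the following property. For every $\varepsilon\in(0,1]$ and every $b\ge b_\varepsilon\triangleq C\varepsilon^{-5/4}$, there is a pattern $T$ of size at most $e^{C/\sqrt\varepsilon}b^2$ such that, for every $m$ and every Borel set $K\subset\mathbb R^m$:*

(a) *If $\beta(K)\le b$, then $\mathbb P(\Gamma T\subset K)\le\exp(-\varepsilon^2b^2/128)$.*

(b) *If $\beta(K)\ge(1+\varepsilon)b$, then $\mathbb P(\Gamma T\not\subset K)\le\exp(-\varepsilon\beta(K)^2/4)$.*

*If $K$ is convex, then both statements hold with the polytope $U(T)$ in place of $\Gamma T$.*

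**Proof.** Let $a$ be the least integer admitted in Lemma 2.4 with $13a^{-2}\le\varepsilon/8$, and let $T'$ be the corresponding pattern. Then $a=O(\varepsilon^{-1/2})$. For large $C$ we therefore have $v(T')^2\le2a^3\le\varepsilon b^2/4$.

Let $k$ be the least integer with $k\,w(T')^2\ge(1+\varepsilon/8)^2b^2$, and put $T=T'_k$. Since $w(T')\ge1$, we have $k\le3b^2$, which gives the bound on the size for large $C$. By (2.4b), $w(T)\ge b+\varepsilon b/8$. Hence (a) follows from (2.3a).

By the minimality of $k$,

$$v(T)^2=(k-1)v(T')^2+v(T')^2\le(1+\varepsilon/8)^4b^2+\varepsilon b^2/4\le(1+\varepsilon)b^2. \tag{2.6}$$

If $\beta(K)\ge(1+\varepsilon)b$, then $v(T)^2\le\beta(K)^2/(1+\varepsilon)\le(1-\varepsilon/2)\beta(K)^2$. Hence (b) follows from (2.3b). □

## 3 Semi-Infinite Problems and Error Bounds

A design is chosen after the polytope has been drawn. Part (a) of Theorem 2.5 must therefore hold for all designs at once. Part (b) is needed only for one comparison design.

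**Assumption 3.1.** The set $X$ lies in a ball of radius $D$, the function $h$ is continuous, and there are constants $\Lambda_0,B>0$ such that

(i) $|h(x,y)-h(x',y)|\le\Lambda(y)\|x-x'\|$ for all $x,x'\in X$ and all $y$, where $\Lambda\ge0$ is a Borel function with $\int\Lambda\,d\gamma\le\Lambda_0$,

(ii) $\gamma\{y\mid|h(x,y)|\le t\}\le Bt$ for all $x\in X$ and $t>0$, and

(iii) $K(x)$ is convex for all $x\in X$. □

Fix $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. For $b\ge b_\varepsilon$, define

$$H(b)\triangleq n\log\Big(1+\frac{64DB\Lambda_0}{\Phi(-b)^2}\Big),\qquad q(b)\triangleq\Big\lceil\frac{128\,(H(b)+\log(1/\delta))}{\varepsilon^2b^2}\Big\rceil. \tag{3.1a}$$

Let $V(b)$ be the union of $q(b)$ independent copies of the polytope that Theorem 2.5 provides for $\varepsilon$ and $b+1$. The sum of their sizes is at most

$$e^{O(1/\sqrt\varepsilon)}\big[nb^2+n\log(1+DB\Lambda_0)+\log(1/\delta)\big]. \tag{3.1b}$$

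**Lemma 3.2.** *Suppose that Assumption 3.1 holds and that $b\ge b_\varepsilon$.*

(a) *With probability at least $1-\delta$, every $x\in X$ with $\beta(x)\le b$ satisfies $\min_{y\in V(b)}h(x,y)<0$.*

(b) *If $x^*\in X$ is fixed and $\beta(x^*)\ge(1+\varepsilon)(b+1)$, then $\min_{y\in V(b)}h(x^*,y)>0$ with probability at least $1-q(b)\exp(-\varepsilon\beta(x^*)^2/4)$.*

**Proof.** Part (b) follows by applying Theorem 2.5(b) to each copy.

For Part (a), put $p_0=\Phi(-b)$ and $\tau=p_0^2/(32B\Lambda_0)$. The set $X$ contains a $\tau$-net $\{x_i\}$ with at most $(1+2D/\tau)^n=e^{H(b)}$ points. Let

$$F_i\triangleq\{y\mid h(x_i,y)<-\tau\Lambda(y)\}.$$

If $\|x-x_i\|\le\tau$, then by (i),

$$\{y\mid h(x,y)<-2\tau\Lambda(y)\}\subset F_i\subset\{y\mid h(x,y)<0\}. \tag{3.2}$$

Put $s=4\Lambda_0/p_0$. Markov's inequality gives $\gamma\{\Lambda>s\}\le p_0/4$, and (ii) gives $\gamma\{|h(x,\cdot)|\le2\tau s\}\le p_0/4$. Hence $\beta(x)\le b$ implies

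$$\gamma(F_i)\ge p(x)-p_0/2\ge p_0/2\ge\Phi(-b-1).$$

The last inequality holds because log-concavity of $\Phi$ gives $\Phi(-b-1)/\Phi(-b)\le\Phi(-1)/\Phi(0)<1/2$.

Now consider any $i$ with $\gamma(F_i)\ge\Phi(-b-1)$, and apply Theorem 2.5(a) to the complement of $F_i$. The probability that all $q(b)$ copies of $\Gamma T$ miss $F_i$ is at most

$$\exp(-q(b)\varepsilon^2b^2/128)\le\delta e^{-H(b)}.$$

So, with probability at least $1-\delta$, every such $F_i$ is hit. The second inclusion in (3.2) completes the proof. □

We associate with $\mathbf R_b$ the ordinary semi-infinite problem

$$\mathbf P_b\qquad\qquad\min_{x\in X}\ \{c^0(x)\mid h(x,y)\ge0\ \ \forall y\in V(b)\}. \tag{3.3}$$

**Theorem 3.3.** *Suppose that Assumption 3.1 holds and that $b\ge b_\varepsilon$. Let $x^*\in X$ satisfy $\beta(x^*)\ge(1+2\varepsilon)b$. Then, with probability at least $1-\delta-q(b)e^{-\varepsilon b^2/4}$, every feasible point of $\mathbf P_b$ is feasible for $\mathbf R_b$, and the optimal value of $\mathbf P_b$ is at most $c^0(x^*)$.*

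**Proof.** Since $b\ge2/\varepsilon$, we have $(1+\varepsilon)(b+1)\le(1+2\varepsilon)b$. Both assertions now follow from Lemma 3.2. □

The term $q(b)e^{-\varepsilon b^2/4}$ is at most $\delta$ once $\varepsilon b^2\ge4\log(q(b)/\delta)$. When the other constants are fixed, this requirement is logarithmic in $n$.

For designs that can be scaled up, the error in the index becomes an error in the cost.

**Corollary 3.4.** *Suppose that Assumption 3.1 holds, that $b\ge b_\varepsilon$, and that $\bar x$ solves $\mathbf R_b$. Let $t=1+2\varepsilon$, and suppose that*

$$t\bar x\in X,\qquad K(t\bar x)\supset tK(\bar x),\qquad c^0(t\bar x)\le t\,c^0(\bar x).$$

*Then, with the probability stated in Theorem 3.3, every solution of $\mathbf P_b$ is feasible for $\mathbf R_b$ and costs at most $(1+2\varepsilon)c^0(\bar x)$.*

**Proof.** The Landau–Shepp inequality [16] states that $\beta(tK)\ge t\beta(K)$ if $K$ is convex, $\beta(K)>0$ and $t\ge1$. Apply Theorem 3.3 with $x^*=t\bar x$. □

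We turn to $\mathbf R$. Choose an integer $J\ge1$, and define levels and weights by

$$b_j\triangleq b_\varepsilon+j\ \ (0\le j\le J),\qquad\omega_0\triangleq1,\qquad\omega_j\triangleq\Phi(-b_{j-1})\ \ (1\le j\le J+1). \tag{3.4a}$$

Let $Y$ be the union of the sets $\{j\}\times V(b_j)$, $0\le j\le J$, and the point $(J+1,0)$. Put $f(x,j,y)=h(x,y)$ for $j\le J$, and $f(x,J+1,0)=-1$. We obtain a generalized semi-infinite min-max problem with a single $x$-dependent constraint:

$$\mathbf P\qquad\min_{x\in X}\psi(x),\qquad\psi(x)\triangleq\max_{(j,y)\in Y}\{c^0(x)+c^1(x)\,\omega_j\mid f(x,j,y)\le0\}. \tag{3.4b}$$

**Theorem 3.5.** *Suppose that Assumption 3.1 holds, and let $x^*\in X$ satisfy $(1+2\varepsilon)b_\varepsilon\le\beta(x^*)\le b_J$. Then, with probability at least*

$$1-(J+1)\delta-e^{-\varepsilon\beta(x^*)^2/4}\sum_{j=0}^Jq(b_j), \tag{3.5a}$$

*we have*

$$c^0(x)+c^1(x)p(x)\le\psi(x)\qquad\forall x\in X, \tag{3.5b}$$

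$$\psi(x^*)\le c^0(x^*)+c^1(x^*)\,\Phi\big(-(1-2\varepsilon)\beta(x^*)\big). \tag{3.5c}$$

*In particular, on this event, a design that solves $\mathbf P$ to within $\eta\ge0$ has a true cost of at most $\eta$ plus the right-hand side of* (3.5c).

**Proof.** Suppose that the event in Lemma 3.2(a) occurs at every level. Given $x$, let $j$ be the least index with $\beta(x)\le b_j$, or let $j=J+1$ if there is none. Then some point $(j,y)$ is feasible in (3.4b), and $p(x)\le\omega_j$. This proves (3.5b).

Next, let $j$ be the least index with $(1+\varepsilon)(b_j+1)>\beta(x^*)$. The assumption on $x^*$ gives $1\le j\le J$. Suppose that the event in Lemma 3.2(b) occurs at all levels below $j$. Then none of these levels contains a point that is feasible at $x^*$. Since the weights decrease,

$$\psi(x^*)\le c^0(x^*)+c^1(x^*)\Phi(-b_{j-1}).$$

Moreover, $\beta(x^*)\ge2/\varepsilon$ gives

$$b_{j-1}>\beta(x^*)/(1+\varepsilon)-2\ge(1-2\varepsilon)\beta(x^*).$$

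This proves (3.5c). A union bound over the events used gives (3.5a). □

Convexity of the safe sets can be dropped by means of a device from [20], namely a penalty $e^\pi$ whose exponent is an outer variable. In each polytope $U(T)$, write $y=\Gamma\theta$ with $\theta\in\mathrm{conv}\,T$, and replace $h(x,y)$ by

$$\bar h(x,\pi,\theta)\triangleq h(x,\Gamma\theta)+e^\pi(1-\|\theta\|^2). \tag{3.6}$$

**Theorem 3.6.** *Replace Assumption 3.1(iii) by the assumption that each $h(x,\cdot)$ is twice continuously differentiable. Use (3.6) in $\mathbf P_b$ and $\mathbf P$, and minimize over $(x,\pi)\in X\times\mathbb R$. Then Theorems 3.3 and 3.5 remain valid. Their assertions about all $x$ hold for all $(x,\pi)$, and those about $x^*$ hold at $(x^*,\pi)$ for all sufficiently large $\pi$.*

**Proof.** It suffices to recover Lemma 3.2. The proof of Part (a) does not use convexity, and it produces points $\theta\in T$. The penalty vanishes at these points.

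For Part (b), Theorem 2.5(b) shows that, with the stated probability, $h(x^*,\Gamma\theta)>0$ on $T$ in every copy. The Hessian of $\theta\mapsto h(x^*,\Gamma\theta)$ is bounded on $\mathrm{conv}\,T$. Hence $\bar h(x^*,\pi,\cdot)$ is concave there for large $\pi$. Its minimum is then attained on $T$ and is positive. □

## 4 Lower Bounds

We now allow arbitrary random compact sets, which need not be generated from normal samples.

**Definition 4.1.** Let $0<b<b'<\infty$. A random compact set $U\subset\mathbb R^m$ *separates $b$ from $b'$* if, for every closed convex set $K$,

$$\beta(K)\le b\ \Rightarrow\ \mathbb P(U\subset K)\le0.1,\qquad\beta(K)\ge b'\ \Rightarrow\ \mathbb P(U\subset K)\ge0.9. \tag{4.1}$$

□

Since $\varepsilon b\ge18$ in Theorem 2.5, the polytope constructed there separates $b$ from $(1+\varepsilon)b$ in every dimension. By conditioning, (4.1) also applies to random sets $K$ that are independent of $U$.

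Put $\rho\triangleq\sqrt m+b'$. The median of $\|g\|$ is at most $\sqrt m$. By the Gaussian isoperimetric inequality [17], the centered ball of radius $\rho$ therefore has index at least $b'$.

**Theorem 4.2.** *Suppose that $U\subset\mathbb R^m$ separates $b$ from $b'$.*

(a) *If $m\ge\max\{8,2b'^2\}$, then $U$ is not deterministic.*

(b) *If $U$ always consists of at most $M$ points, or is always the convex hull of at most $M$ points, then*

$$\log M\ge\frac{b^2}{2(1+b'/\sqrt m)^2}-\frac14. \tag{4.2}$$

(c) *If $m\ge b'^2$ and $U$ is always an affine image of a polyhedron given by linear equations and at most $N$ linear inequalities, then $N\ge b^2/8-1/4$.*

**Proof.** (a) A deterministic $U$ lies in every half-space of index $b'$, and hence in the centered ball of radius $b'$. By Cantelli's inequality, this ball has measure at most

$$\mathbb P(\|g\|^2\le m/2)\le8/(8+m)\le1/2.$$

Its index is thus at most 0, which contradicts (4.1).

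(b) Let $u$ be uniform on the unit sphere and independent of $U$. By (4.1), with probability at least 0.8, $U$ lies in the ball of radius $\rho$ but not in the half-space $\{y\mid\langle u,y\rangle\le b\}$. For $\|y\|\le\rho$, the standard bound on spherical caps gives

$$\mathbb P(\langle u,y\rangle>b)\le e^{-mb^2/(2\rho^2)}.$$

Hence $0.8\le Me^{-mb^2/(2\rho^2)}$, which implies (4.2).

(c) The polyhedron has at most $2^N$ nonempty faces. Distinct vertices of $U$ have distinct faces as preimages. Apply (b) with $M=2^N$. □

By an *ellipsoid* we mean any set $\{c+A\theta\mid\|\theta\|\le1\}$ with $A\in\mathbb R^{m\times m}$. It need not be centered or have an interior. Ellipsoids fail because their points of nearly maximal norm form only a few connected pieces.

**Lemma 4.3.** *For an ellipsoid $E\subset\mathbb R^m$, $m\ge2$, and $r>0$, the set $\{e\in E\mid\|e\|\ge r\}$ has at most seven connected components.*

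**Proof.** In suitable orthonormal coordinates,

$$Q(\theta)\triangleq\|c+A\theta\|^2=\sum_i\lambda_i(\theta^i)^2+2\langle\xi,\theta\rangle+\|c\|^2,\qquad\lambda_1\ge\lambda_2\ge\dots\ge0.$$

It suffices to count the components of $\{\theta\mid\|\theta\|\le1,\ Q(\theta)\ge r^2\}$, and we may assume that $Q$ is not constant. This set is compact and semialgebraic, so it has finitely many components. Each of them contains a local maximizer of $Q$ on the unit ball.

Since $Q$ is convex and not constant, such a maximizer has norm 1. It satisfies $(\mu-\lambda_i)\theta^i=\xi^i$ for some multiplier $\mu$. The second-order necessary condition gives $\mu\ge\lambda_2$.

If $\mu\notin\{\lambda_1,\lambda_2\}$, then $\mu$ determines $\theta$, and

$$\sum_i(\xi^i)^2/(\mu-\lambda_i)^2=1.$$

The left-hand side is then strictly convex on $(\lambda_2,\lambda_1)$ and strictly decreasing on $(\lambda_1,\infty)$. This case gives at most three points.

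For each $\mu\in\{\lambda_1,\lambda_2\}$, the stationary points form the intersection of the sphere with an affine subspace. The function $Q(\theta)-\mu\|\theta\|^2$ is constant on that subspace. The intersection thus has at most two components, and $Q$ is constant on it. The total is at most seven. □

**Theorem 4.4.** *Let $10\le b<b'<\infty$. For all sufficiently large $m$, no random ellipsoid in $\mathbb R^m$ separates $b$ from $b'$.*

**Proof.** Put $\kappa=8/\Phi(-b')$. We choose a large number $L$, then a large integer $j$, and finally a large $m$. Suppose that a random ellipsoid $U$ separates $b$ from $b'$. Let $g\in\mathbb R^m$ and $G\in\mathbb R^{j\times m}$ be standard normal and independent of $U$.

*Step 1.* We claim that some realization $E$ of $U/\rho$ lies in the unit ball and satisfies

$$\mathbb P\Big(\max_{e\in E}\langle g,e\rangle>L\Big)\le\kappa\,\Phi(-L), \tag{4.3a}$$

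$$\mathbb P\Big(\max_{e\in E}\|Ge\|>\sqrt j+6\Big)\ge1/2. \tag{4.3b}$$

Containment in the unit ball fails with probability at most 0.1.

For (4.3a), put $L'=L-1/L$ and $M=\lfloor\Phi(-b')/\Phi(-L')\rfloor$. Let $u_1,\dots,u_M$ be independent uniform unit vectors. The intersection of the half-spaces $\{y\mid\langle u_i,y\rangle\le L'\}$ has index at least $b'$. Let $\tau(U)$ be the conditional probability, given $U$, that $U$ leaves the first half-space. By (4.1), $\mathbb E(1-\tau(U))^M\ge0.9$, and hence

$$\mathbb P(\tau(U)>1/M)\le0.1/(1-e^{-1})<0.16.$$

For large $L$ we have $1/M\le\kappa\Phi(-L)/2$, because $\Phi(-L')/\Phi(-L)\to e$. Taking $u_1=g/\|g\|$, we see that the probability in (4.3a) is at most

$$\tau(U)+\mathbb P(\|g\|>\rho L/L').$$

The last term tends to 0 as $m\to\infty$. Thus (4.3a) fails with probability at most 0.16.

For (4.3b), let $\Pi$ be the orthogonal projection onto the row space of $G$. By the central limit theorem, the index of the cylinder $\{y\mid\|\Pi y\|\le\sqrt j+7\}$ tends to $7\sqrt2<10$ as $j\to\infty$. So, for large $j$, $U$ leaves this cylinder with probability at least 0.9.

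We have $\|Gy\|\ge s_{\min}\|\Pi y\|$, where $s_{\min}$ is the least of the $j$ singular values of $G$. Moreover, $s_{\min}/\rho\to1$ in probability as $m\to\infty$. Hence the event in (4.3b) has joint probability at least 0.85 for large $m$. It follows that (4.3b) fails with probability at most 0.3. Since $0.1+0.16+0.3<1$, the claim holds.

*Step 2.* Fix such an $E$, and put

$$S\triangleq\{e\in E\mid\|e\|\ge1-L^{-2}\}.$$

We show that $S$ has a component $S_1$ with $w(S_1)>3$.

Let $S'$ be a nonempty subset of the centered ball of radius $r\le1$. The Chevet–Gordon inequality [11] states that $\mathbb E\sup_{e\in S'}\|Ge\|\le r\sqrt j+w(S')$. Concentration then gives

$$\mathbb P\Big(\sup_{e\in S'}\|Ge\|>r\sqrt j+w(S')+t\Big)\le e^{-t^2/2}. \tag{4.3c}$$

For large $L$, the right-hand side of (4.3a) is less than $1/2$. The maximum there has variance at most 1, so $w(E)\le L+1$.

Choose $j$ with $\sqrt j\ge L^2(L+1)$. By (4.3c), the set $E\setminus S$ contributes at most $e^{-18}$ to the probability in (4.3b). If every component of $S$ had $w\le3$, then Lemma 4.3 and (4.3c) would bound the contribution of $S$ by $7e^{-9/2}$. The sum of these two bounds is less than $1/2$, a contradiction.

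*Step 3.* We contradict (4.3a). There are two cases, and in both the required size of $L$ depends only on $\kappa$.

(**i**) Suppose that $S_1$ has diameter at least $L^{-1/2}$. Put $k=\lceil8\kappa\rceil$. Since $S_1$ is compact and connected, the distances from a suitable point of $S_1$ take every value in $[0,L^{-1/2}]$. Hence $S_1$ contains points $e_1,\dots,e_k$ at mutual distances at least $L^{-1/2}/k$. As $L\to\infty$,

$$\mathbb P(\langle g,e_i\rangle>L)\ge\Phi\big(-L/(1-L^{-2})\big)=(\exp(-1)+o(1))\,\Phi(-L).$$

For $i\ne i'$, we have $\|e_i+e_{i'}\|^2\le4-1/(Lk^2)$. The probability that the events for both $i$ and $i'$ occur is therefore at most

$$\mathbb P(\langle g,e_i+e_{i'}\rangle>2L)\le\Phi\big(-L-1/(8k^2)\big)=o(\Phi(-L)).$$

By the Bonferroni inequality, the probability in (4.3a) is at least $(k\exp(-1)-o(1))\Phi(-L)$. This exceeds $\kappa\Phi(-L)$ for large $L$.

(**ii**) Suppose that $S_1$ has diameter less than $L^{-1/2}$. Choose $e_0\in S_1$ and put $u=e_0/\|e_0\|$. For $e\in S_1$ and $L\ge4$,

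$$1\ge\langle u,e\rangle\ge\langle e_0,e\rangle\ge(1-L^{-2})^2-1/(2L)\ge1-1/L.$$

Write $g=zu+g'$ with $g'\perp u$, and let

$$W\triangleq\max_{e\in S_1}\langle g',e\rangle=\max_{e\in S_1}\langle g',e-e_0\rangle.$$

Then $W$ is independent of $z$. Its mean is at least $w(S_1)-1/L>3-1/L$, and its variance is at most $1/L$. Hence $\mathbb P(W\ge2)\ge1/2$ for large $L$. If $z>L-1$ and $W\ge2$, then

$$\max_{e\in E}\langle g,e\rangle>(L-1)(1-1/L)+2>L.$$

The probability in (4.3a) is therefore at least $\Phi(1-L)/2$. This again exceeds $\kappa\Phi(-L)$ for large $L$. □

## 5 Examples

### 5.1 Example 1

The network in Lemma 2.4 serves only to improve the dependence on $\varepsilon$. A simpler choice is to let $T$ be the standard basis of $\mathbb R^d$. Then

$$U(T_k)=\frac1{\sqrt k}\sum_{j=1}^k\mathrm{conv}\{g_{j1},\dots,g_{jd}\}, \tag{5.1a}$$

where the $g_{ji}$ are $kd$ independent standard normal samples. By (2.4b), the ratio of the two thresholds in Theorem 2.3 does not depend on $k$. It tends to 1 as $d\to\infty$. Table 1 lists some values. For $d=2$ the set is an affine image of a box, so a random box already determines large indices of convex sets within a constant factor.

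Table 1: Thresholds for Example 1.

| $d$ | $w(T)$ | $v(T)$ | $v(T)/w(T)$ |
|---|---|---|---|
| 2 | 0.564 | 1.177 | 2.09 |
| 10 | 1.539 | 2.146 | 1.39 |
| 100 | 2.508 | 3.035 | 1.21 |
| 1000 | 3.241 | 3.717 | 1.15 |

The support function is explicit:

$$\max_{y\in U(T_k)}\langle\xi,y\rangle=\frac1{\sqrt k}\sum_{j=1}^k\max_{i\le d}\langle\xi,g_{ji}\rangle. \tag{5.1b}$$

For the network patterns, each maximum in (5.1b) is replaced by a longest-path computation.

### 5.2 Example 2

The short column in [20] has lognormal loads and strength. As a function of $y$, its limit-state function is 1 minus a positive combination of exponentials of affine functions. It is therefore concave in $y$, and Assumption 3.1(iii) holds for every choice of the correlations. The same is true of any series system of such members, because an intersection of convex sets is convex. Theorem 2.5 applies to each design of such a system, with bounds that do not depend on the number of members or loads.

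## 6 Conclusions

A Gaussian reliability requirement on a convex safe set can be replaced by a semi-infinite constraint over a random polytope, with any prescribed relative accuracy in a sufficiently large index. For fixed accuracy the polytope has size $O(b^2)$ in every dimension, and this order is optimal in high dimensions. Deterministic sets and random ellipsoids admit no such dimension-free guarantee. Under the assumptions of Section 3, the construction gives ordinary and generalized semi-infinite problems with explicit error bounds for $\mathbf R_b$ and $\mathbf R$.

The accuracy obtained is relative accuracy in the index, which is weaker than relative accuracy in the failure probability. As in [20], the inner problems must be solved globally, and we make no claim that this can be done in polynomial time. We do not know whether the factor $e^{C/\sqrt\varepsilon}$ can be replaced by a polynomial in $1/\varepsilon$.
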